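# Small p-values of the truncated Cramér–von Mises and Shapiro–Wilk tests of normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalemkerian's truncated Cramér–von Mises statistic and the Shapiro–Wilk statistic have, after centring, the same limit law under normality. We ask how far into the tail they agree. We find the logarithmic asymptotics of both null tails, from just above the centring $\ln\ln n$ up to large deviations. Both follow the limit law down to probability $n^{-3}$. There a single outlier takes over the Shapiro–Wilk tail, while the truncated statistic continues to follow the limit law down to $n^{-\frac43(\ln\ln n)^2}$.

As a consequence, at small levels and against local alternatives, the Shapiro–Wilk test needs up to three times as many observations as the truncated test. A truncation point adapted to the level keeps this gain at all smaller subexponential levels. We also obtain the exact Bahadur slope of the Shapiro–Wilk test in closed form, and the tail of the non-truncated statistic.

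## 1. Definitions and notation

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi:=1-\Phi$. Let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal with respect to $\varphi$. The space $\mathcal H:=L^2(\mathbb R,ds/\varphi(s))$ has norm $\|\cdot\|$ and orthonormal basis $\{\varphi H_j\}_{j\ge0}$. We write $1_r$ for the indicator of $[-r,r]$, and $\|f\|_r:=\|1_rf\|$.

For an iid sample $X_1,\dots,X_n$ with mean $\overline X$ and variance $S^2:=\frac1n\sum(X_i-\overline X)^2$, put $Y_i:=(X_i-\overline X)/S$. The empirical distribution functions of the $X_i$ and the $Y_i$ are $F_n$ and $\widehat F_n$, and
$$b_n:=\sqrt n(F_n-\Phi),\qquad \widehat b_n:=\sqrt n(\widehat F_n-\Phi).$$

For real $1\le m<n/2$, let $a_{n,m}:=\Phi^{-1}(1-m/n)$. The truncated (TCVM) and non-truncated (CVM) Cramér–von Mises statistics are
$$T_{n,m}:=\int_{-a_{n,m}}^{a_{n,m}}\frac{\widehat b_n^2(s)}{\varphi(s)}\,ds,\qquad U_n:=\int_{-\infty}^{\infty}\frac{\widehat b_n^2(s)}{\varphi(s)}\,ds .$$

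The Shapiro–Wilk (SW) statistic is $W_n:=\frac1n\big(\sum w_iY_{(i)}\big)^2$. Here $w$ is the unit vector proportional to $\Sigma^{-1}\mu$, where $\mu$ and $\Sigma$ are the mean and covariance matrix of the standard normal order statistics. The test rejects for large values of
$$L_n:=-n\ln W_n .$$
We shall also use
$$\rho_n:=\int_0^1\widehat F_n^{-1}\Phi^{-1}\in[0,1],\qquad \Theta_n:=\arccos\rho_n,\qquad R_n:=n\int_0^1(\widehat F_n^{-1}-\Phi^{-1})^2=2n(1-\rho_n).$$

All these statistics are location and scale invariant, and $P$ refers to a standard normal sample. We write $A\ll B$ for $A/B\to0$ and $A\sim B$ for $A/B\to1$. The letters $c,C$ denote positive constants. Quantities such as $m$, $a$ and $x$ depend on $n$.

## 2. Introduction

Kalemkerian (2017) proposed $T_{n,1}$ as a test of normality. He showed that, suitably centred, it has the same limit law as the statistic of Shapiro and Wilk (1965), and he compared TCVM, CVM and SW by simulation at the 5% level. This leaves a natural question. Do these tests also produce the same small p-values, and if not, what does the truncation gain? Our main contribution is to determine the three null tails, and from them the sample sizes that the tests need at small levels.

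The common limit is, up to a shift, the law of $\sum_{j\ge3}(\zeta_j^2-1)/j$ with $\zeta_j$ iid $N(0,1)$. Its tail is $e^{-(3/2+o(1))x}$. It was found by de Wet and Venter (1972) for a correlation statistic. It was established for $W_n$ by Leslie, Stephens and Fotopoulos (1986), for other scores by Verrill and Johnson (1987), and for $\rho_n$ by del Barrio et al. (1999). These results concern fixed levels.

Less is known about small levels when parameters are estimated. Arcones (2006) gave variational bounds for the large deviations of the Lilliefors statistic and of Cramér–von Mises statistics with an integrable weight. The weight $1/\varphi^2(\Phi^{-1})$ used here is not integrable. Milošević, Nikitin and Obradović (2021) note that explicit large deviations are unavailable for the classical normality tests based on $F_n$, and work with approximate Bahadur slopes. The closest work on truncation is that of Ćmiel, Inglot and Ledwina (2019), in the framework of Kallenberg (1983). For a simple hypothesis, they show that truncating a weighted supremum statistic gives Gaussian moderate deviations below a threshold and a degenerate index above it.

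For $R_n$, Sanov's theorem does not apply directly, since for the normal law it fails in the quadratic Wasserstein metric (Wang, Wang and Wu, 2010). At speed $n$ there is a large deviation principle for the coordinates of a random point on a sphere (Ben Arous, Dembo and Guionnet, 2001), but it does not see the scales at which the transitions below occur. We know of no earlier determination of the tails of $T_{n,m}$ or $W_n$.

The consequences for testing are as follows. Take a local alternative with bounded score and a level $\alpha$. Let $n_0$ be the sample size predicted by the common limit law, write $\alpha=n_0^{-\kappa}$, and assume $\ln(1/\alpha)\gg\ln\ln n_0$. The sample size actually needed, divided by $n_0$, has these limits.

| Level | SW | TCVM, $m=1$ | TCVM, $m=\ln(1/\alpha)$ | CVM |
|---|---|---|---|---|
| $\kappa\le3$ | $1$ | $1$ | $1$ | $\infty$ |
| $\kappa>3$ fixed | $3\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}$ | $1$ | $1$ | $\infty$ |
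| $1\ll\kappa\le\frac43(\ln\ln n_0)^2$ | $3$ | $1$ | $1$ | $\infty$ |
| $\kappa\gg(\ln\ln n_0)^2$ | $3$ | $\infty$ | $1$ | $\infty$ |

Against a fixed alternative $F$ with finite variance the order is reversed. TCVM has exact Bahadur slope $0$, while SW has slope $-\ln\rho^2(F)$, where $\rho(F)$ is the correlation between $F^{-1}$ and $\Phi^{-1}$.

Section 3 explains the rates and lists the results we quote. Section 4 states the three tail theorems and proves the two main ones. Section 5 concludes. Appendix 1 derives the sample sizes and slopes, and Appendix 2 treats the non-truncated statistic.

## 3. Aims and Approach

A normal sample can make these statistics reach a large value $x$ in three ways. The following description is only motivation, and "cost" means minus the logarithm of the probability.

1. **Skewness.** A sample that resembles $(1+\theta H_3)\varphi$ gives every statistic the value $n\theta^2/3$, at cost $n\theta^2/2$. So $x$ costs $3x/2$.
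2. **One outlier.** An observation at $\sqrt{2\ln n}+\sqrt x$ adds $x$ to $L_n$, at cost $x/2+\sqrt{2x\ln n}$. It adds far more to $U_n$. Its direct contribution to $T_{n,m}$ is only $1/(ma^2)$, where $a=a_{n,m}$.
3. **A cluster.** If $k\gg m$ observations lie beyond $a$, they add $k^2/(ma^2)$ to $T_{n,m}$, at cost $k\ln(k/m)$.

Competition between a collective deviation and one big jump is classical for sums (Nagaev, 1969). Our task is to prove that no other configuration, and no mixture of these three, is cheaper. To do so we cut the line at a point that depends on $x$, and bound the inner and outer parts jointly.

We use the Dvoretzky–Kiefer–Wolfowitz inequality and the following known results. For (B)–(E), see also Boucheron, Lugosi and Massart (2013).

**(A)** Under normality, $n(1-W_n)$ and $n(1-\rho_n^2)$ are $O_P(\ln\ln n)$ (Leslie, Stephens and Fotopoulos, 1986; del Barrio et al., 1999). We use nothing else about the unit vector $w$. Our results on SW therefore hold for any scores with this property, including those of Shapiro–Francia and de Wet–Venter.

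**(B)** (Bousquet, 2002.) Let $Z_i$ be iid centred elements of a separable Hilbert space with $\|Z_i\|\le B$. Put $A:=\|\sum_{i\le n}Z_i\|$ and $\sigma^2:=n\sup_{\|g\|\le1}\mathbb E\langle g,Z_1\rangle^2$. For $t>0$,
$$P(A\ge\mathbb EA+t)\le\exp\Big\{-\frac{t^2}{2(\sigma^2+2B\,\mathbb EA+Bt/3)}\Big\}.$$

**(C)** (Bernstein.) If $\eta_i$ are iid and $\mathbb E|\eta_1|^p\le v\,p!$ for all integers $p\ge2$, then
$$P\Big(\Big|n^{-1/2}\sum(\eta_i-\mathbb E\eta_i)\Big|\ge t\Big)\le2\exp\Big\{-\frac{t^2}{4v+2t/\sqrt n}\Big\}.$$

**(D)** (Lévy.) On the unit sphere of $\mathbb R^{n-1}$, a function that is 1-Lipschitz for the geodesic distance exceeds its median by more than $t\in[0,\pi/2]$ with probability at most that of a cap of radius $\pi/2-t$. This is at most $C\sqrt n\cos^{n-3}t$.

**(E)** If $P'$ has Kullback–Leibler divergence $\mathcal K$ from $P$, then $P'(A)\ln(1/P(A))\le\mathcal K+\ln2$ for every event $A$.

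## 4. Tail probabilities of the test statistics

**Theorem 1.** *Let $1\le m\ll n$, $a:=a_{n,m}$ and $\ln\ln n\ll x\ll n^2/(ma^6)$. Then*
$$-\ln P(T_{n,m}>x)\sim J_{n,m}(x):=\min\Big\{\frac{3x}2,\ a\sqrt{mx}\,\ln\big(a^2+a\sqrt{x/m}\big)\Big\}.$$

**Theorem 2.** *Let $\ln\ln n\ll x=O(n)$. Then*
$$-\ln P(L_n>x)\sim J_n^W(x):=\min\Big\{\frac{3x}2,\ \frac x2+\sqrt{2x\ln n}\Big\}.$$

**Theorem 3.** *Let $\ln\ln n\ll x=O(n)$. Then*
$$P(U_n>x)\sim\frac1{x\ln(nx)}.$$

The upper restriction in Theorem 1 allows every $x=O(n)$. The two terms of $J_{n,m}$ cross at $x\sim\frac{16}9ma^2\ln^2a$, which for $m=1$ is $\frac89\ln n\,(\ln\ln n)^2$. The two terms of $J_n^W$ cross at $x=2\ln n$.

We prove Theorems 1 and 2 through six lemmas and five propositions. When a proof splits into cases, we pass to a subsequence on which one case holds throughout.

**Lemma 1.** *Put $\Psi(t):=\int_0^t\frac{ds}{n\varphi(s)}$. As $t\to\infty$,*
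$$\bar\Phi(t)\sim\frac{\varphi(t)}t,\qquad n\Psi(t)\sim\frac1{t^2\bar\Phi(t)},\qquad\int_{-t}^t\frac{\Phi\bar\Phi}{\varphi}\sim2\ln t .$$
*For $1\le t\le z$,*
$$\frac t{2z}\,e^{-(z^2-t^2)/2}\le\frac{\bar\Phi(z)}{\bar\Phi(t)}\le e^{-(z^2-t^2)/2}.\tag{1}$$

*Proof.* The ratio $\bar\Phi(t)/\varphi(t)=\int_0^\infty e^{-ty-y^2/2}dy$ is decreasing and lies between $t/(1+t^2)$ and $1/t$. This gives (1) and the first equivalence. The other two follow by L'Hôpital's rule. ∎

In particular, if $a=a_{n,m}$ and $m\ll n$, then $a^2\sim2\ln(n/m)$, $\Psi(a)\sim1/(ma^2)$, and $ma^p\ll n$ for every $p$.

The next lemma removes the standardisation at the price of a constant factor. Put
$$\Omega_n:=\{|\overline X|\le n^{-1/2},\ |S-1|\le n^{-1/2}\}.$$

**Lemma 2.** *For every event $A$ determined by $Y_1,\dots,Y_n$, we have $P(A)\le CP(A\cap\Omega_n)$. If $a=a_{n,m}$ and $a^+:=a+(1+a)/\sqrt n$, then $n\bar\Phi(a^+)\sim m$ and, uniformly on $\Omega_n$,*
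$$\|\widehat b_n\|_a\le(1+o(1))\|b_n\|_{a^+}+C.$$

*Proof.* The vector $(Y_i)$ is independent of $(\overline X,S)$, and $P(\Omega_n)$ has a positive limit. This proves the first claim.

With $t:=\overline X+Ss$ we have
$$\widehat b_n(s)=b_n(t)+\sqrt n(\Phi(t)-\Phi(s)).$$
On $\Omega_n$, for $|s|\le a\le\sqrt{2\ln n}$, we have $|t-s|\le(1+|s|)/\sqrt n$. So $\varphi$ changes by a factor $1+O(\ln n/\sqrt n)$ between $s$ and $t$. The second term is therefore at most $C(1+|s|)\varphi(s)$ in absolute value, and a change of variable handles the first. Finally, $a(a^+-a)\to0$ gives $\bar\Phi(a^+)\sim\bar\Phi(a)$. ∎

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\{\varphi H_0,\varphi H_1\}^\perp$.

**Lemma 3.** *Let $r\to\infty$ with $r=O(\sqrt{\ln n})$, and let $y\gg\ln\ln n$. Put*
$$Q:=\|\Pi(1_rb_n)\|,\qquad B:=\frac1{r\sqrt{n\bar\Phi(r)}}.$$

*(a) Changing one observation changes $Q$ by at most $CB$.*

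*(b)* $\displaystyle P(Q^2\ge y)\le\exp\Big\{-\frac{(1-o(1))y}{2/3+CB\sqrt y}\Big\}$.

*(c) For each $\delta>0$ there is a fixed $M$ such that*
$$P(\|b_n\|_r^2-\|b_n\|_M^2\ge y)\le\exp\Big\{-\frac{(1-o(1))y}{\delta+CB\sqrt y}\Big\}.$$

*(d) For large $n$,*
$$P\big(\Omega_n\cap\{\|b_n\|_r^2\ge Q^2+y\}\big)\le4\exp\Big\{-\frac{cy}{\bar\Phi(r)+\sqrt{y/n}}\Big\}.$$

*Proof.* Write $b_n=n^{-1/2}\sum e_{X_i}$, where $e_X(s):=1_{\{X\le s\}}-\Phi(s)$. Since $|e_X|\le1$,
$$n^{-1/2}\|e_X\|_r\le\sqrt{2\Psi(r)}\le CB.$$
This gives (a). Also $\mathbb E\|b_n\|_r^2=O(\ln\ln n)=o(y)$ by Lemma 1. By (B), parts (b) and (c) reduce to bounds on $\sigma^2$.

Let $f\in\mathcal H$ vanish outside $[-r,r]$, and let $G$ be a primitive of $f/\varphi$. Then $\langle f,e_X\rangle=\mathbb EG(X)-G(X)$. Integration by parts gives $\mathbb E[G(X)H_j(X)]=j^{-1/2}\langle f,\varphi H_{j-1}\rangle$ for $j\ge1$. Hence
$$\mathbb E\langle f,e_X\rangle^2=\sum_{j\ge0}\frac{\langle f,\varphi H_j\rangle^2}{j+1}.\tag{2}$$

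For (b), take $f=1_r\Pi g$ with $\|g\|\le1$. For $j=0,1$ we have $|\langle f,\varphi H_j\rangle|\le\|(1-1_r)\varphi H_j\|\to0$. So $\sigma^2\le\frac13+o(1)$.

For (c), take $f=(1_r-1_M)g$. For every integer $d\ge1$, (2) is at most
$$\frac1d+\sum_{j<d}\|(1-1_M)\varphi H_j\|^2.$$
Choosing first $d$ and then $M$ makes this at most $\delta/2$.

For (d), note that
$$\|b_n\|_r^2-Q^2=\sum_{j=0}^1\Big(\int_{-r}^rs^jb_n(s)\,ds\Big)^2 .$$
The same integrals over $\mathbb R$ equal $-\sqrt n\,\overline X$ and $-\frac{\sqrt n}2(S^2+\overline X^2-1)$, which are bounded on $\Omega_n$. The integrals over $|s|>r$ equal $-n^{-1/2}\sum_i(g_j(X_i)-\mathbb Eg_j(X_i))$, where
$$g_0(t):=\operatorname{sgn}(t)(|t|-r)_+,\qquad g_1(t):=\tfrac12(t^2-r^2)_+ .$$
We have $|g_0|\le g_1$, and $P(g_1(X)>v)\le2\bar\Phi(r)e^{-v}$ by (1). Thus $\mathbb E|g_j(X)|^p\le2\bar\Phi(r)\,p!$. On the event in (d), one of the two outer integrals exceeds $\sqrt y/2$ in absolute value, and (C) applies. ∎

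To handle SW by the same method, we write the Wasserstein distance as an integral over the line. Define
$$D(v,s):=2\int_{\Phi(s)}^v(\Phi^{-1}(q)-s)\,dq\ \ge0,\qquad 0\le v\le1.$$
Inequality (3) below is a pointwise form of the known comparison between the Wasserstein distance and a negative Sobolev norm (Peyre, 2018).

**Lemma 4.** *For every distribution function $F$,*
$$\int_0^1(F^{-1}-\Phi^{-1})^2=\int_{\mathbb R}D(F(s),s)\,ds.$$
*Moreover,*
$$D(v,s)\le\frac{2(v-\Phi(s))^2}{\varphi(s)},\tag{3}$$
$$D(v,s)=(1+o(1))\frac{(v-\Phi(s))^2}{\varphi(s)}\quad\text{as }v-\Phi(s)\to0,\text{ uniformly for bounded }s,\tag{4}$$
$$D(v,s)\le2(1-v)(s-\Phi^{-1}(v))\quad\text{if }v\le\Phi(s).\tag{5}$$

*Proof.* The square $(F^{-1}(q)-\Phi^{-1}(q))^2$ is the integral of $2|\Phi^{-1}(q)-s|$ over the $s$ between $F^{-1}(q)$ and $\Phi^{-1}(q)$. Up to a null set, these are the pairs $(q,s)$ with $q$ between $F(s)$ and $\Phi(s)$. Tonelli's theorem gives the identity.

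Let $I:=\varphi\circ\Phi^{-1}$ and $p:=\Phi(s)$. Taylor's formula gives
$$D(v,s)=2(v-p)^2\int_0^1\frac{1-y}{I(p+y(v-p))}\,dy .$$
Since $I$ is concave and nonnegative, the denominator is at least $(1-y)I(p)$. This proves (3). Continuity of $I$ proves (4). Bounding the integrand in the definition of $D$ by its extreme value proves (5). ∎

Put $\vartheta(x):=\arccos e^{-x/(2n)}$, so that $\{L_n>x\}=\{\arccos\sqrt{W_n}>\vartheta(x)\}$.

**Lemma 5.** *For large $n$ and every non-constant sample,*
$$|\arccos\sqrt{W_n}-\Theta_n|\le C\sqrt{\ln\ln n/n}.$$
*Consequently, if $\ln\ln n\ll x=O(n)$ and $0<\varepsilon<1$, then for large $n$*
$$\{\Theta_n>\vartheta((1+\varepsilon)x)\}\subset\{L_n>x\}\subset\{\Theta_n>\vartheta((1-\varepsilon)x)\}.$$

*Proof.* The functions $\widehat F_n^{-1}$, $\Phi^{-1}$ and $\gamma(q):=\sqrt n\,w_{\lceil nq\rceil}$ are unit vectors of $L^2(0,1)$. The angle $d(f,g):=\arccos|\int fg|$ satisfies the triangle inequality, and
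$$d(\widehat F_n^{-1},\gamma)=\arccos\sqrt{W_n},\qquad d(\widehat F_n^{-1},\Phi^{-1})=\Theta_n.$$
These two angles differ by at most the deterministic number $d(\gamma,\Phi^{-1})$. That number is at most their sum, which under $P$ is $O_P(\sqrt{\ln\ln n/n})$ by (A). This proves the first claim. The second follows because $|\vartheta((1\pm\varepsilon)x)-\vartheta(x)|\ge c\varepsilon\sqrt{x/n}$ when $x=O(n)$. ∎

We now turn to local alternatives. Let $h$ be bounded, not almost everywhere zero, with $\int h\varphi=0$. Under $P_\theta$ the observations have density $(1+\theta h)\varphi$. Put
$$h_j:=\int hH_j\varphi,\qquad\Delta:=\sum_{j\ge3}\frac{h_j^2}{j}.$$
Then $\Delta>0$, because $h$ is not a polynomial. As $\theta\to0$, the Kullback–Leibler divergence of $P_\theta$ from $P$ is $(1+o(1))\frac12n\theta^2\int h^2\varphi$.

**Lemma 6.** *Let $\theta\to0^+$, $n\theta^2\gg\ln\ln n$ and $1\le m\ll n$. Under $P_\theta$, each of $T_{n,m}$, $U_n$, $R_n$ and $L_n$, divided by $n\theta^2$, tends to $\Delta$ in probability.*

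*Proof.* The distribution function of an observation is $F_\theta=\Phi+\theta G$, where
$$G(t):=\int_{-\infty}^th\varphi,\qquad|G(t)|\le C\bar\Phi(|t|),\qquad G=-\sum_{j\ge1}\frac{h_j}{\sqrt j}\,\varphi H_{j-1}\ \text{ in }\mathcal H.$$
By Chebyshev's inequality, $\overline X/\theta\to h_1$ and $(S-1)/\theta\to h_2/\sqrt2$ in probability. With $t:=\overline X+Ss$,
$$\frac{\widehat b_n(s)}{\sqrt n\,\theta}=\frac{F_n(t)-F_\theta(t)}\theta+\Big[\frac{\Phi(t)-\Phi(s)}\theta+G(t)\Big].$$
With probability tending to one, the bracket is dominated by $Ce^{-s^2/3}\in\mathcal H$. It therefore converges in $\mathcal H$, in probability, to
$$g:=\Big(h_1+\frac{h_2}{\sqrt2}H_1\Big)\varphi+G=-\sum_{j\ge3}\frac{h_j}{\sqrt j}\,\varphi H_{j-1},\qquad\|g\|^2=\Delta .$$

For the first term, let $r:=2\sqrt{\ln n}$. With probability tending to one, $\max|X_i|\le r$ and $1/\varphi(s)\le Ce^{C\theta t^2}/\varphi(t)$ for all $s$. The squared norm of the first term is then at most
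$$\frac C{\theta^2}\Big[n^{C\theta}\|F_n-F_\theta\|_r^2+\int_r^\infty e^{-t^2/4}dt\Big]=O_P\Big(\frac{n^{C\theta}\ln\ln n}{n\theta^2}\Big),$$
where we used $F_\theta(1-F_\theta)\le C\Phi\bar\Phi$ and Lemma 1. This tends to zero: if $\theta\le1/\ln n$ then $n^{C\theta}$ is bounded, and otherwise $n\theta^2\ge n/\ln^2n$.

Thus $\widehat b_n/(\sqrt n\,\theta)\to g$ in $\mathcal H$ in probability, which settles $T_{n,m}$ and $U_n$. Since $\sup|\widehat F_n-\Phi|\to0$ in probability, (3) and (4) give, for each fixed $M$,
$$\|g\|_M^2-o_P(1)\le\frac{R_n}{n\theta^2}\le\|g\|_M^2+2(\|g\|^2-\|g\|_M^2)+o_P(1).$$
Letting $M\to\infty$ settles $R_n$. Hence $\Theta_n/\theta\to\sqrt\Delta$ in probability, and Lemma 5 settles $L_n$. ∎

**Proposition 1.** *If $\ln\ln n\ll x\ll n$ and $1\le m\ll n$, then $P(T_{n,m}>x)$ and $P(L_n>x)$ are at least $e^{-(3/2+o(1))x}$.*

*Proof.* Approximating $H_3$, choose $h$ with $\int h^2\varphi\le(3+\varepsilon)\Delta$. Define $\theta$ by $n\theta^2\Delta=(1+\varepsilon)x$. By Lemma 6, both events have $P_\theta$-probability tending to one. Apply (E) and let $\varepsilon\to0$. ∎

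In the next two propositions we assume the hypotheses of Theorem 1 and write
$$k:=a\sqrt{mx},\qquad u:=a^2+k/m,\qquad J:=J_{n,m}(x)=\min\{3x/2,\ k\ln u\}.$$
The upper restriction on $x$ says that $k\ll n/a^2$. Therefore
$$\ln u=O(a^2),\qquad k\ln u=O(a^3\sqrt{mx})\ll\sqrt{nx}.\tag{6}$$

**Proposition 2.** $P(T_{n,m}>x)\le e^{-(1-o(1))J}$.

*Proof.* Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. For any $r$ as in Lemma 3, part (d) and (6) give, for large $n$,
$$P\big(\Omega_n\cap\{\|b_n\|_r^2\ge Q^2+\varepsilon x\}\big)\le e^{-2J}.\tag{7}$$

*Case $x\le m$.* Take $r=a^+$, so that $B\sqrt x=O(1/a)\to0$. By Lemma 2 and (7),
$$P(T_{n,m}>x)\le CP(Q^2\ge(1-2\varepsilon)x)+Ce^{-2J}.$$
The claim follows from Lemma 3(b), since $J\le3x/2$.

*Case $x>m$.* Now $k/m>a$, so $u\le2(k/m)^2$. Take
$$\lambda:=\ln^4u,\qquad r:=a_{n,\lambda m}.$$
Then $\ln\lambda\ll\ln(k/m)$, and in particular $\lambda m\ll k$. By (6), $\lambda=O(a^8)$. Hence $r\sim a$ and
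$$B\sim\frac{\sqrt x}{k\ln^2u}.$$
It follows that $kB\ll\sqrt x$ and $B\sqrt x\ll x/J$. Since also $2/3\le x/J$, Lemma 3(b) gives, for fixed $p>0$,
$$P\big(Q^2\ge(p-o(1))x\big)\le e^{-(p-o(1))J}.\tag{8}$$

Let $K:=\#\{i:|X_i|>r\}$. Fix $q\in(0,1]$ and put $j:=\lceil qk\rceil$. Then
$$\binom nj\Big(\frac{2\lambda m}n\Big)^j\le\Big(\frac{2e\lambda m}j\Big)^j=e^{-(q+o(1))k\ln(k/m)}\le e^{-(q-o(1))J}.\tag{9}$$
For the last step, if $k/m\ge a^2$ then $\ln(k/m)\sim\ln u$. Otherwise $x\le k$, and $k\ln(k/m)\ge x\ln a\ge J$.

We now combine (8) and (9). If $K\ge j$, then some set of $j$ observations lies outside $[-r,r]$. For a fixed set, replace these observations by independent copies. The resulting variable $Q'$ has the law of $Q$ and is independent of the replaced observations. By Lemma 3(a), $|Q'-Q|\le CjB=o(\sqrt x)$. A union bound over the sets gives
$$P(Q^2\ge px,\ K\ge qk)\le\binom nj\Big(\frac{2\lambda m}n\Big)^jP\big(Q\ge\sqrt{px}-CjB\big)\le e^{-(p+q-o(1))J}.\tag{10}$$
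The final bound also holds when $p=0$ or $q=0$.

For $s>r$, the quantity $\sqrt n|b_n(s)|$ is at most the larger of $\lambda m$ and $\#\{i:X_i>r\}$. The left tail is symmetric. Since $\Psi(a^+)\sim x/k^2$,
$$\|b_n\|_{a^+}^2-\|b_n\|_r^2\le(K^2+2\lambda^2m^2)\Psi(a^+)=(1+o(1))\,x\,(K/k)^2+o(x).$$
By Lemma 2, on $\Omega_n$ and outside the event in (7), $T_{n,m}>x$ forces $Q^2/x+(K/k)^2\ge1-2\varepsilon$. Hence
$$\min(Q^2/x,1)+\min(K/k,1)\ge1-2\varepsilon .$$
Round both terms down to multiples of $\varepsilon$. This places the sample in one of finitely many events (10) with $p+q\ge1-4\varepsilon$. Let $\varepsilon\to0$. ∎

**Proposition 3.** $P(T_{n,m}>x)\ge e^{-(1+o(1))J}$.

*Proof.* If $J=3x/2$, then $x\ll n$ by (6), and Proposition 1 applies. Otherwise $k\ln u<3k^2/(2ma^2)$, so $k\gg ma^2$ and $u\sim k/m$. Fix $0<\varepsilon<1/2$ and put
$$j:=\lceil(1+\varepsilon)k\rceil,\qquad\eta:=n^{-1/3}+3ka^2/n\to0,\qquad z:=(1+\eta)a .$$
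Let $A$ be the event that exactly $j$ observations fall in $(z,z+1]$.

By (1), the probability $p$ of this interval satisfies $cme^{-2\eta a^2}\le np\le m$. Also $\eta a^2\ll\ln u$. Indeed, $\eta a^2$ is bounded if $k\le n/a^4$, and otherwise $\ln u\ge\ln(n/(ma^4))\sim a^2/2$. Therefore
$$P(A)\ge(np/j)^je^{-2m}\ge e^{-(1+\varepsilon+o(1))k\ln u}.$$

Given which observations fall in the interval, the others are iid with mean at most $0$, second moment at most $1$ and bounded fourth moment. So, with conditional probability tending to one,
$$\overline X\le n^{-2/5}+\frac{j(z+1)}n,\qquad S^2\le1+n^{-2/5}+\frac{j(z+1)^2}n .$$
For large $n$ we have $j\le2k$ and $(z+1)^2\le2a^2$, and these bounds give $\overline X+aS\le z$. Then at least $j$ of the $Y_i$ exceed $a$.

Let $r:=a_{n,\varepsilon k/2}$. On $[r,a]$ we obtain $|\widehat b_n|\ge(1+\varepsilon/2)k/\sqrt n$. Since $\Psi(r)=O(1/k)\ll\Psi(a)\sim x/k^2$, for large $n$
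$$T_{n,m}\ge(1+\varepsilon/2)^2k^2(\Psi(a)-\Psi(r))>x .$$
Let $\varepsilon\to0$. ∎

Propositions 2 and 3 prove Theorem 1. For the rest of this section, $\ln\ln n\ll x=O(n)$.

**Proposition 4.** $P(L_n>x)\le e^{-(1-o(1))J_n^W(x)}$.

*Proof.* By Lemma 5 it suffices to bound $P(\Theta_n>\vartheta(x))$.

*Case $x\ge\ln^2n$.* Here $J_n^W(x)\sim x/2$. We use the Lipschitz dependence of the empirical Wasserstein distance on the sample, as in Gozlan (2009). The vector $(Y_i/\sqrt n)$ is uniform on the unit sphere of a hyperplane of $\mathbb R^n$. Sorting two vectors does not increase the angle between them, so $\Theta_n$ is 1-Lipschitz on this sphere. By (A), its median is $o(\vartheta(x))$. Since $\vartheta(x)$ stays away from $\pi/2$, (D) gives
$$P(\Theta_n>\vartheta(x))\le C\sqrt n\cos^{n-3}\big((1-o(1))\vartheta(x)\big)=e^{-(1/2+o(1))x}.$$

*Case $x\le\ln^2n$.* Put $R_n^0:=n\int_0^1(F_n^{-1}-\Phi^{-1})^2$. Since $F_n^{-1}=\overline X+S\widehat F_n^{-1}$, we have $|\sqrt{R_n}-\sqrt{R_n^0}|\le2$ on $\Omega_n$. By Lemma 2 it suffices to bound the probability of
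$$\Omega_n\cap\{R_n^0\ge(1-o(1))x\}.\tag{11}$$

Take
$$\nu:=x/\ln\ln n,\qquad r:=a_{n,\nu},\qquad r':=a_{n,x}.$$
Then $r\sim\sqrt{2\ln n}$ and $B\sqrt x\to0$. By (1), $0\le r-r'\le\ln(x/\nu)/r'\to0$. Define
$$K:=\#\{i:|X_i|>r\},\qquad Z:=\sum_i(|X_i|-r)_+^2 .$$

Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. For a suitable fixed $M$, the following hold on $\Omega_n$ outside an event of probability $O(e^{-2x})$:
$$\sup|F_n-\Phi|\le n^{-1/4},\qquad\|b_n\|_r^2-\|b_n\|_M^2\le\varepsilon x,\qquad\|b_n\|_r^2\le Q^2+\varepsilon x,\qquad K\le\varepsilon x.\tag{12}$$
The first is the Dvoretzky–Kiefer–Wolfowitz inequality, and the next two are Lemma 3(c) and (d). The last follows from $P(K>\varepsilon x)\le(2e\nu/(\varepsilon x))^{\varepsilon x}$.

Assume (12). Using (4) for $|s|\le M$ and (3) for $M<|s|\le r$,
$$n\int_{-r}^rD(F_n(s),s)\,ds\le(1+o(1))(Q^2+\varepsilon x)+2\varepsilon x .$$
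For $s>r$ we have $\Phi^{-1}(F_n(s))\ge r'$, because $K\le x$. Use (5) where $F_n(s)\le\Phi(s)$, and (3) elsewhere. This gives
$$nD(F_n(s),s)\le2(s-r')\,\#\{i:X_i>s\}+\frac{2n\bar\Phi^2(s)}{\varphi(s)}.$$
Integrating, and adding the symmetric bound for $s<-r$,
$$n\int_{|s|>r}D(F_n(s),s)\,ds\le\sum_{|X_i|>r}(|X_i|-r')^2+\frac{4\nu}{r^2}\le\big(\sqrt Z+(r-r')\sqrt K\big)^2+o(x).$$
Since $(r-r')\sqrt K=o(\sqrt x)$, Lemma 4 shows that (11) and (12) imply, for large $n$,
$$Q^2+Z\ge(1-5\varepsilon)x.\tag{13}$$

It remains to bound the joint tail of $Q$ and $Z$. Condition on the indices and values of the observations in $[-r,r]$, and on the signs of the others. This determines $Q$ and $K$. The $K$ positive variables $(X_i^2-r^2)/2$ are conditionally independent, and by (1) each is stochastically smaller than a standard exponential. Their sum $V$ therefore satisfies
$$P(V\ge v\mid\cdot)\le\varepsilon^{-K}e^{-(1-\varepsilon)v}.$$
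Moreover,
$$V=\frac Z2+r\sum_i(|X_i|-r)_+\ge\frac Z2+r\sqrt Z.$$
For fixed $p,q\in[0,1]$, Lemma 3(b) now gives
$$P(Q^2\ge px,\ Z\ge qx,\ K\le\varepsilon x)\le\varepsilon^{-\varepsilon x}\exp\Big\{-\frac{3px}2-(1-\varepsilon)\Big(\frac{qx}2+r\sqrt{qx}\Big)+o(x)\Big\}.$$
Since $\sqrt q\ge q$, this is at most
$$\varepsilon^{-\varepsilon x}\exp\{-(1-\varepsilon)(p+q)J_n^W(x)+o(x)\}.$$
As in Proposition 2, finitely many such events with $p+q\ge1-7\varepsilon$ cover the intersection of (12) and (13). Since $x/2\le J_n^W(x)\le3x/2$, letting $\varepsilon\to0$ completes the proof. ∎

**Proposition 5.** $P(L_n>x)\ge e^{-(1+o(1))J_n^W(x)}$.

*Proof.* For $x\le2\ln n$ this is Proposition 1. Let $x\ge2\ln n$. By Lemma 5 we may again consider $\{\Theta_n>\vartheta(x)\}$.

Put $\xi:=n\varphi(a_{n,1})\sim\sqrt{2\ln n}$. The unit vector $\sqrt n\,1_{(1-1/n,1)}$ of $L^2(0,1)$ has inner product $Y_{(n)}/\sqrt n$ with $\widehat F_n^{-1}$, and $\xi/\sqrt n$ with $\Phi^{-1}$. The triangle inequality for angles gives
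$$\Theta_n\ge\arcsin(Y_{(n)}/\sqrt n)-\arcsin(\xi/\sqrt n).$$
So $\Theta_n>\vartheta(x)$ whenever
$$Y_{(n)}>y:=\sqrt n\sin\big(\vartheta(x)+\arcsin(\xi/\sqrt n)\big).$$

Suppose $x\ge\ln^2n$. Then $y\to\infty$ and $y^2/n\sim1-e^{-x/n}$, which stays away from $1$. The density of $Y_1$ is $c_n(1-t^2/(n-1))_+^{(n-4)/2}$, with $c_n\to(2\pi)^{-1/2}$. Integrating over $[y,y+1]$ gives $P(Y_1>y)\ge e^{-(1/2+o(1))x}$.

Suppose $x\le\ln^2n$. We have $y\le\sqrt x+\xi$; put $z:=\sqrt x+\xi+1$. The normal and chi-square tail bounds give
$$P(|\overline X|+|S-1|>n^{-1/3})\le Ce^{-cn^{1/3}}.\tag{14}$$
Outside this event, $X_{(n)}>z$ implies $Y_{(n)}>y$. Finally,
$$P(X_{(n)}>z)\ge\tfrac12n\bar\Phi(z)=\exp\{-x/2-\sqrt{2x\ln n}+o(x)\},$$
and (14) is negligible in comparison. ∎

Propositions 4 and 5 prove Theorem 2. Theorem 3 is proved in Appendix 2.

## 5. Conclusions

TCVM and SW share a limit law, but their null tails separate at probability $n^{-3}$. The truncation protects TCVM from a single extreme observation, which governs the far tails of SW and CVM. Against bounded local alternatives this saves up to two thirds of the sample. The truncation point $\Phi^{-1}(1-\ln(1/\alpha)/n)$ is asymptotically at least as efficient as SW, CVM and the original TCVM throughout the range of Theorem 4 below.

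Theorems 1 and 2 are logarithmic asymptotics, and they do not cover $x=O(\ln\ln n)$. We make no claim about their numerical accuracy at moderate sample sizes.

## 6. Appendix 1. Performance of the tests at small levels

Fix $h$ as in Lemma 6 and a power $\beta\in(0,1)$. Each test rejects when its statistic exceeds its null $(1-\alpha)$-quantile. Let $N$ be the least sample size at which the test is defined and has power at least $\beta$ against $P_\theta$. Put
$$\ell:=\ln(1/\alpha),\qquad n_0:=\frac{2\ell}{3\theta^2\Delta},\qquad\kappa:=\frac{\ell}{\ln n_0}.$$

**Theorem 4.** *Let $\theta\to0^+$ and $\alpha\to0$ with $\ell\gg\ln\ln n_0$. Then*
$$N_{\rm SW}\sim n_0\max\Big\{1,\ 3\,\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}\Big\},\qquad N_{{\rm TCVM},\,m=1}\sim n_0\max\Big\{1,\ \frac{3\ell}{4\ln(n_0\ell)\ln^2\ell}\Big\},$$
$$N_{{\rm TCVM},\,m=\ell}\sim n_0,\qquad N_{\rm CVM}\sim\frac1{2\alpha\theta^2\Delta\ln(1/(\alpha\theta))}.$$

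*Proof.* For each test, let $n^*$ be the stated right-hand side and put $x^*:=n^*\theta^2\Delta$. Note that $\ell\ll n_0$. Also $n^*\ge n_0$ eventually; for CVM this holds because $x^*=e^{(1-o(1))\ell}$.

We first check that at $(n^*,x^*)$ the rate in Theorem 1 or 2 is asymptotic to $\ell$, and that for CVM $x^*\ln(n^*x^*)\sim1/\alpha$.

- For SW, $\ln n^*\sim\ln n_0$, and $x^*$ is the solution of $J^W_{n_0}(x)=\ell$.
- For $m=\ell$, we have $x^*=2\ell/3\le m$, so the rate is $3x^*/2=\ell$.
- For $m=1$, we have $cn_0\ell/\ln^3n_0\le n^*\le n_0\ell$, so $a^2\sim2\ln(n_0\ell)$. Thus $x^*\sim\max\{2\ell/3,\ \ell^2/(a^2\ln^2\ell)\}$, and both terms of the rate are at least $(1-o(1))\ell$. If the first entry of the maximum is the larger, then $3x^*/2\sim\ell$. Otherwise $k\sim\ell/\ln\ell\gg a^2$, and $k\ln u\sim\ell$.
- For CVM, $\ln(n^*x^*)\sim2\ln(1/(\alpha\theta))$.

Each rate, and also $x\ln(nx)$, is nondecreasing in $n$. After division by $\sqrt x$, each is nondecreasing in $x$.

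By (E), power $\beta$ requires $\beta\ell\le CN\theta^2+\ln2$, so $N\ge cn_0$. Along any sequence $n\ge cn_0$ we have $\ln\ln n\ll n\theta^2\ll n$. Hence Lemma 6 applies, and so do Theorems 1–3 at thresholds of order $n\theta^2$.

Let $n=\lceil(1+2\varepsilon)n^*\rceil$. By the monotonicity just noted, the null probability of exceeding $(1+\varepsilon)x^*$ is eventually below $\alpha$. By Lemma 6, the power tends to one.

Now let $cn_0\le n\le(1-2\varepsilon)n^*$, and put $x:=(1+\varepsilon)n\theta^2\Delta\le(1-\varepsilon)x^*$. The null probability of exceeding $x$ is eventually above $\alpha$, so the critical value is at least $x$. By Lemma 6, the power tends to zero along every such sequence. Hence $N\sim n^*$. ∎

For a fixed alternative, the exact Bahadur slope is the almost sure limit of $-\frac2n\ln p_n$, where $p_n$ is the p-value.

**Theorem 5.** *Let $F$ be non-normal with variance $0<\sigma^2<\infty$, and put $\rho(F):=\sigma^{-1}\int_0^1F^{-1}\Phi^{-1}$. The exact Bahadur slope of SW at $F$ is $-\ln\rho^2(F)$. That of TCVM is $0$ for every sequence $1\le m\ll n$.*

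*Proof.* Almost surely $F_n^{-1}\to F^{-1}$ in $L^2(0,1)$, so $\rho_n\to\rho(F)\in(0,1)$. By Lemma 5, $L_n/n\to-\ln\rho^2(F)$. Theorem 2 gives $-\frac2n\ln P(L_n>nt)\to t$ for each $t>0$. The first claim follows by monotonicity.

Almost surely $\frac1n\sum Y_i^21_{\{|Y_i|\ge a/2\}}\to0$. Hence $|\widehat F_n-\Phi|=o(a^{-2})$ uniformly on $|s|\ge a/2$, and
$$T_{n,m}\le2n^2\Psi(a/2)+o(a^{-4})\,n^2\Psi(a)=o\Big(\frac{n^2}{ma^6}\Big).$$
For each such realisation, apply Theorem 1 with $x=\max(T_{n,m},n)$. Since $k\ll n/a^2$ and $\ln u=O(a^2)$, we get $-\ln p_n=o(n)$. ∎

The tail $e^{-3x/2}$ of the limit law would predict the slope $-3\ln\rho^2(F)$ for $L_n$. The approximate slope is thus three times the exact one, however close $F$ is to normality.

## 7. Appendix 2. The tail of the statistic $U_n$

*Proof of Theorem 3.* Put $a:=a_{n,1}$ and $\tau:=x\ln(nx)$, which is of the order of $xa^2$. Define $z_0>a$ by $n\bar\Phi(z_0)=\tau^{-2/3}$, and fix a small $\varepsilon>0$. We discard the following events, each of probability $o(1/\tau)$.

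1. $T_{n,1}>\varepsilon x$. By Theorem 1 its probability is at most $e^{-c\min(x,\sqrt\tau)}$, and $\min(x,\sqrt\tau)\gg\ln\tau$.
2. The event in (14), and $\max|X_i|>3\sqrt{\ln n}$. Outside these, $|Y_i-X_i|\le n^{-1/4}$ for all $i$.
3. Two of the $|X_i|$ exceed $z_0-n^{-1/4}$. This has probability $O(\tau^{-4/3})$.
4. More than $\tau^{1/7}$ of the $|X_i|$ exceed $a-n^{-1/4}$. This has probability at most $(C\tau^{-1/7})^{\tau^{1/7}}$.

Let $K_\pm(s):=\#\{i:\pm Y_i>s\}$ and
$$A:=\int_a^\infty\frac{K_+^2(s)+K_-^2(s)}{n\varphi(s)}\,ds .$$
Since $\int_a^\infty n\bar\Phi^2/\varphi\le a^{-2}$, the triangle inequality gives $\sqrt{U_n-T_{n,1}}=\sqrt A+o(1)$.

The part of $A$ over $[a,z_0]$ is at most $\tau^{2/7}\Psi(z_0)=O(x\tau^{-1/21})=o(x)$. Beyond $z_0$ there is at most one $|Y_i|$. Therefore
$$A=\Psi(\max|Y_i|)+o(x)=(1+o(1))\Psi(\max|X_i|)+o(x).$$
Outside the discarded events, for large $n$,
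$$\{\Psi(\max|X_i|)>(1+\varepsilon)x\}\subset\{U_n>x\}\subset\{\Psi(\max|X_i|)>(1-2\varepsilon)x\}.$$

Fix $b>0$ and let $\Psi(z)=bx$. By Lemma 1, $z^2\sim2\ln(nx)$ and
$$P(\max|X_i|>z)\sim2n\bar\Phi(z)\sim\frac2{bxz^2}\sim\frac1{b\tau}.$$
Take $b=1+\varepsilon$ and $b=1-2\varepsilon$, and let $\varepsilon\to0$. ∎
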